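# The Price of Replacing RLT Variables with Sparse Cutting Planes

Claude

*Autonomous unpublished manuscript*

**Abstract**

High levels of the *Reformulation-Linearization Technique* (RLT) give strong bounds for 0-1 polynomial programs, but need very many variables. It has been proposed to remain at a low level and add cutting planes derived from a higher one. We study how much is lost by doing so. For unconstrained 0-1 quadratic programs, with bounds measured from the mean value of the objective, the valid inequalities on $k$ variables come within a factor $16\ln k$ of the RLT relaxation of degree $k$. We prove that the order $\log k$ is best possible, even if semidefiniteness is imposed and each cut may involve $n^{\delta}$ of the $n$ variables, where $\delta>0$ depends on $k$. For unconstrained programs of fixed degree $d\ge3$, the worst-case factor lies between $\Omega(k^{\lfloor d/2\rfloor})$ and $k^d$. We also give 0-1 linear programs for which the second RLT level is exact, while the first-level cuts that each use at most a small constant fraction of the constraints close none of the integrality gap.

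Keywords: polynomial optimisation, cutting planes, Sherali–Adams hierarchy, integrality gaps.

## 1 Introduction

The *Reformulation-Linearization Technique* (RLT) of Sherali and Adams [17] strengthens a linear programming (LP) relaxation by introducing variables for monomials of higher and higher degree. These soon become too numerous to handle. Djeumou Fomeni, Kaparis and Letchford [7] therefore proposed to keep only the monomials of low degree, and to import the strength of a higher level through cutting planes. Their cuts arise by replacing each unwanted monomial in a high-level inequality with a low-degree estimator.

This raises the question of how much of the higher level survives. We address it for a class of cuts that does not depend on the choice of estimators, namely, all valid inequalities that involve few variables or, in the constrained case, few constraints. There are three results.

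First, we determine the loss for unconstrained 0-1 quadratic programs, up to a constant factor. If bounds are measured from the mean value of the objective, the worst-case ratio between the cutting-plane bound and the RLT bound of degree $k$ is $\Theta(\log k)$ (Theorem 1). Cuts on $k$ variables achieve this ratio. Cuts on $n^{\delta(k)}$ variables do no better, even when combined with semidefinite programming.

Second, we show that there is no such guarantee when linear constraints are present (Theorem 2). In our instances, the second level of the RLT closes the whole integrality gap. The first-level cuts close none of it, even if each may be derived from $\delta n$ constraints, for some constant $\delta>0$.

Third, we show that degree two is exceptional. For unconstrained programs of fixed degree $d\ge 3$, the loss is at least of order $k^{\lfloor d/2\rfloor}$ and at most $k^d$ (Theorem 3). We do not determine the exact exponent.

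The three lower bounds share one mechanism. We add together many RLT inequalities in which the missing monomials cancel, and we arrange that no small part of the instance reveals this cancellation.

Section 2 reviews earlier work, and Section 3 defines the loss. Sections 4, 5 and 6 treat quadratic programs, linear constraints and higher degrees, respectively. Section 7 lists some open questions.

## 2 Literature Review

We recall the RLT in Subsection 2.1, the cutting planes in Subsection 2.2, and related bounds in Subsection 2.3.

### 2.1 The RLT and local distributions

A *bound factor* is a product $\prod_{i\in S}x_i\prod_{i\in T}(1-x_i)$ of binary variables and complements, with $S$ and $T$ disjoint. Level $k-1$ of the RLT requires all bound factors of degree $k$ to be non-negative, and multiplies each linear constraint by all bound factors of degree $k-1$. The resulting inequalities are made multilinear and then linearised [17]. We also call this the relaxation of *degree* $k$.

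A linearised bound factor can be read as the probability of an assignment. In the unconstrained case, a feasible point is therefore a family of probability distributions $\mu_W$, one for each set $W$ of at most $k$ variables. The family is *consistent*, meaning that any two members have the same marginal on their common variables (see, e.g., [13]).

### 2.2 Cutting planes from higher levels

The procedure in [7] has two parameters $d<d'$. It multiplies a bound factor by some constraints to get an inequality of degree $d'$. It then replaces each monomial of degree above $d$ with an over- or under-estimator of degree $d$. Each cut, including its disjunctive strengthening, is valid for the 0-1 solutions of at most $d'$ constraints. If there are no constraints, it involves at most $d'$ of the original variables.

For $d=2$, one can also impose semidefiniteness [14] or add inequalities valid for the Boolean quadric polytope [16]. The *exact subgraph hierarchy* [1, 9] combines semidefiniteness with all valid inequalities on a given number of variables.

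### 2.3 Related bounds

Integrality gaps for max-cut were proved for families of sparse inequalities in [3], and for the RLT in [4, 8]. Dey, Molinaro and Wang [6] showed that sparse cuts can be far stronger in an extended formulation than in the original space. Our concern is different: we compare the cuts with a prescribed RLT level, on the same instance.

The upper bound in Theorem 1 combines two known ideas. Charikar, Makarychev and Makarychev [4] obtained consistent distributions by rounding local Gaussian vectors. Megretski [15] and Charikar and Wirth [5] used truncated Gaussians to round semidefinite relaxations.

The lower bounds are the main contribution. Alon *et al.* [2] proved a logarithmic integrality gap for the basic semidefinite relaxation. Here, the fractional point must in addition satisfy all sparse cuts, and a low RLT level must certify the gap.

## 3 Measuring the Loss

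From now on, binary variables take the values $\pm1$ unless stated otherwise. This affine substitution preserves degrees, the RLT, and the set of variables involved in a cut. We write $x_S=\prod_{i\in S}x_i$ and $[m]=\{1,\dots,m\}$.

Let $y$ have a component $y_S$ for each $S\subseteq[n]$ with $1\le|S|\le d$. A distribution on $\{\pm1\}^W$ *realises* $y$ on $W$ if $\mathbb E[x_S]=y_S$ for all such $S\subseteq W$. For $k,K\ge d$, we define two polytopes:

- $\mathcal C^d_K$ consists of the vectors $y$ that can be realised on every set of at most $K$ variables.
- $\mathcal R^d_k$ consists of the vectors $y$ that can be realised on the sets of at most $k$ variables by a consistent family.

Thus $\mathcal R^d_k$ is the projection of the RLT relaxation of degree $k$, and $\mathcal C^d_K$ is defined by all valid inequalities on at most $K$ variables.

**Remark:** If every valid estimator is admitted, then $\mathcal C^d_K$ is exactly the closure of the cuts in [7], for an unconstrained problem with $d'=K\le n$. Indeed, let $g\ge0$ be a valid inequality of degree $d$ on $K$ variables. For any $M>0$, the polynomial $1+Mg$ over-estimates the product of the corresponding 0-1 variables. This gives the cut $1+Mg\ge0$, and these cuts together imply $g\geq 0$.

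Let $f=\sum_{1\le |S|\le d}f_Sx_S$ be a non-zero objective to be maximised. Omitting the constant term amounts to measuring bounds from the mean of the objective over $\{\pm1\}^n$. The *loss* is

$$\rho_d(k,K)=\sup_{n,\,f}\ \frac{\max\{f^Ty:\ y\in\mathcal C^d_K\}}{\max\{f^Ty:\ y\in\mathcal R^d_k\}}. \tag{1}$$

Taking $f=x_1$ shows that it is at least 1. The following lemma shows that the denominator is positive, and that $\rho_d(k,K)\le k^d$.

**Lemma 1** *If $|y_S|\le k^{-d}$ for all $S$, then $y\in\mathcal R^d_k$.*

**Proof.** Put $\mu_W(x)=2^{-|W|}\big(1+\sum_{S\subseteq W}y_Sx_S\big)$. The sum has at most $k^d$ terms, so $\mu_W$ is non-negative. These distributions are consistent and realise $y$. □

If $\lambda\,\mathcal C^d_K\subseteq\mathcal R^d_k$ for all $n$, then the loss is at most $1/\lambda$. Conversely, if $y\in\mathcal C^d_K$ and $\lambda y\notin\mathcal R^d_k$, then a separating hyperplane gives an objective for which the ratio in (1) exceeds $1/\lambda$.

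## 4 Unconstrained Quadratic Programs

This section is devoted to the following theorem.

**Theorem 1** *There is an absolute constant $c>0$ such that, for all $K\ge k\ge2$,*
$$c\ln k\ \le\ \rho_2(k,K)\ \le\ 16\ln k .$$
*For each $k$, there is a $\delta>0$ such that the lower bound is attained for arbitrarily large $n$ with $K\ge n^\delta$. It remains valid if $\mathcal C^2_K$ is intersected with the standard semidefinite relaxation.*

In particular, level $n^\delta$ of the exact subgraph hierarchy can be weaker than the RLT relaxation of degree $k$ by a factor of order $\log k$.

### 4.1 The upper bound

Let $y\in\mathcal C^2_k$. Let $\Sigma$ be the symmetric matrix indexed by $\{0\}\cup[n]$, with unit diagonal, $\Sigma_{0i}=y_i$ and $\Sigma_{ij}=y_{ij}$. If $|W|\le k$, its principal submatrix on $\{0\}\cup W$ is a matrix of second moments. It is therefore the covariance matrix of a centred Gaussian vector $g$.

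Put $\tau^2=8\ln k$, and let $\hat g_i$ be $g_i$ truncated to $[-\tau,\tau]$. Given $g$, choose independent signs $\epsilon_i$ with means $\hat g_i/\tau$, and set $x_i=\epsilon_0\epsilon_i$ for $i\in W$. A centred Gaussian distribution is determined by its covariance matrix, so the resulting distributions are consistent. Their moments form a vector $z\in\mathcal R^2_k$, with
$$z_i=\mathbb E[\hat g_0\hat g_i]/\tau^2,\qquad z_{ij}=\mathbb E[\hat g_i\hat g_j]/\tau^2 .$$

Writing $\varphi$ for the standard normal density, we have
$$\mathbb E(g_i-\hat g_i)^2=2\int_0^\infty s^2\varphi(s+\tau)\,ds\le e^{-\tau^2/2}=k^{-4}.$$
The Cauchy–Schwarz inequality gives $|\Sigma_{ij}-\mathbb E[\hat g_i\hat g_j]|\le2k^{-2}$. So $w=y/\tau^2-z$ lies in $\mathcal R^2_k$ by Lemma 1. Hence $y/(2\tau^2)=(z+w)/2\in\mathcal R^2_k$, which proves the upper bound.

### 4.2 A random set system

For the lower bound, we construct many signed sums of variables. Any $K$ of the sums can be kept bounded simultaneously, whereas the RLT forces a typical sum to have Gaussian tails.

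Let $p=\lfloor(\log_2k)/10\rfloor$. Since the loss is at least 1, we may assume that $p\ge600$. Set
$$m=32^p,\qquad r=16^p,\qquad t=2p^2,\qquad b=4(t+2).$$
Then $(m+1)r\le k$ and $b\le\sqrt m$. These parameters are fixed, while a further integer $\nu$ tends to infinity.

We call the members of $[m]\times[\nu]$ *elements*. A *transversal* $T$ selects, for each position $i\in[m]$, an element $(i,j_i(T))$ and a sign $\sigma_i(T)$.

**Lemma 2** *For all large $\nu$, there is a list of $\nu^{t+1}$ transversals with the following properties.*

*(a) Every non-empty sublist of at most $\sqrt\nu$ transversals has a member that shares at most $b$ elements with the union of the others.*

*(b) For every set $I$ of $t$ positions, the distribution of $(j_i(T),\sigma_i(T))_{i\in I}$, for $T$ uniform in the list, is within $\nu^{-1/4}$ of the uniform distribution in the $\ell_1$ norm.*

**Proof.** Choose the transversals independently and uniformly. For a given $I$, the expected distance in (b) is at most $\sqrt{(2\nu)^t/\nu^{t+1}}=2^{t/2}\nu^{-1/2}$. By Markov's inequality and a union bound, (b) fails with probability $o(1)$.

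For (a), fix $s\le\sqrt\nu$ members, and reveal their $sm$ elements one at a time. Each repeats an earlier one with conditional probability at most $\nu^{-1/2}$. An element occurring $l\ge2$ times causes $l-1\ge l/2$ repeats. So, if every member shares more than $b$ elements, there are at least $sb/2$ repeats. This has probability at most $2^{sm}\nu^{-s(t+2)}$. Summing over the sublists, (a) fails with probability at most $\sum_{s\ge1}(2^m/\nu)^s=o(1)$. □

### 4.3 A point that satisfies the cuts

Fix such a list. An *object* is an element or a member of the list. With each object $o$ we associate a unit vector $a_o\in\mathbb R^{[m]\times[\nu]}$. For an element, it is the corresponding coordinate vector. For a transversal, it is
$$a_T=m^{-1/2}\sum_{i=1}^m\sigma_i(T)\,a_{(i,j_i(T))}.$$

The instance has $r$ binary variables for each object, called its *copies*. We define $y$ by setting all first moments to zero, and
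$$y_{\alpha\beta}=\langle a_o,a_{o'}\rangle/16$$
whenever $\alpha\ne\beta$ are copies of $o$ and $o'$. (Here, $o=o'$ is allowed.) The matrix of second moments is a Gram matrix plus $\frac{15}{16}I$. So $y$ lies in the semidefinite relaxation.

**Lemma 3** *The point $y$ lies in $\mathcal C^2_K$ for $K=\lfloor\sqrt\nu\rfloor$.*

**Proof.** Let $|W|\le K$, and consider the transversals that have a copy in $W$. By Lemma 2(a), we can order them so that each shares at most $b$ elements with its predecessors. Let $F_T$ consist of the remaining elements of $T$. These sets are disjoint.

We define a random vector $\xi$, indexed by the elements, independently on each $F_T$. Let $m'=|F_T|$. Take independent uniform signs $\eta$ and $\epsilon_o$ for $o\in F_T$, and let $\bar\epsilon$ be the average of the $\epsilon_o$. For the element $o\in F_T$ in position $i$, put
$$\xi_o=\sigma_i(T)\big(\epsilon_o-\bar\epsilon+\eta/\sqrt{m'}\big).$$
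All other components of $\xi$ are independent uniform signs.

The variables $\epsilon_o-\bar\epsilon$ have covariance matrix $I-\mathbf 1\mathbf 1^T/m'$, and the term in $\eta$ adds $\mathbf 1\mathbf 1^T/m'$. So $\xi$ has mean zero and identity covariance matrix. Moreover, $|\xi_o|\le3$ for all elements, and each transversal under consideration satisfies
$$|\langle a_T,\xi\rangle|\le(\sqrt{m'}+3b)/\sqrt m\le4.$$
Given $\xi$, let each copy in $W$ of an object $o$ be an independent sign with mean $\langle a_o,\xi\rangle/4$. This distribution realises $y$ on $W$. □

### 4.4 How the RLT cuts off the point

**Lemma 4** *If $\nu$ is large, $0<\lambda\le1$ and $\lambda y\in\mathcal R^2_k$, then $\lambda\le592/p$.*

**Proof.** Put $\beta=\lambda/16$, and fix a consistent family that realises $\lambda y$. Choose $T$ uniformly from the list. Then sample, from the family, the $(m+1)r$ copies of $T$ and of its elements. Let $u_0$ be the average of the copies of $T$, and $u_i$ the average of the copies of its $i$th element. With fresh uniform signs $\epsilon_i$, define
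$$Z=\frac1{\sqrt m}\sum_{i=1}^m\sigma_i(T)u_i,\qquad Z'=\frac1{\sqrt m}\sum_{i=1}^m\epsilon_iu_i,\qquad V=\frac1m\sum_{i=1}^mu_i^2.$$
We estimate the expectation of $\psi(Z)$ in two ways, where $\psi(z)=\sin^{2p}(z/8)$.

*Step 1: $Z$ is almost always bounded.* The prescribed second moments give
$$\mathbb E[u_i^2]=\beta+(1-\beta)/r,\qquad\mathbb E(Z-u_0)^2=2(1-\beta)/r.$$
Since $|u_0|\le1$, we have $\Pr(|Z|\ge2)\le2/r$. Also $\psi\le16^{-p}$ on $[-2,2]$. Therefore
$$\mathbb E\,\psi(Z)\le3\cdot16^{-p}. \tag{2}$$

*Step 2: $Z$ and $Z'$ have almost the same moments.* Let $s\le t$, and expand $\mathbb E[Z^s]$ and $\mathbb E[Z'^s]$ over sequences $(i_1,\dots,i_s)$ of positions. If every position occurs an even number of times, the two terms agree. Otherwise, the term for $Z'$ is zero, and the term for $Z$ is $m^{-s/2}$ times the average over $T$ of
$$\sigma_{i_1}(T)\cdots\sigma_{i_s}(T)\ \mathbb E[u_{i_1}\cdots u_{i_s}\mid T].$$
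By consistency, the conditional expectation is a function of $j_{i_1}(T),\dots,j_{i_s}(T)$ alone, with values in $[-1,1]$. The average would thus be zero if the indices and signs were uniform. By Lemma 2(b), its absolute value is at most $\nu^{-1/4}$. Hence
$$|\mathbb E[Z^s]-\mathbb E[Z'^s]|\le m^{t/2}\nu^{-1/4}=o(1). \tag{3}$$

*Step 3: comparison with a Gaussian.* Let $|\theta|\le p/4$. The Taylor polynomial of $\cos z$ of degree less than $t$ has error at most $z^t/t!$. Since $V\le1$, the moment $\mathbb E[Z'^t]$ is at most the standard normal moment $t!/(2^{t/2}(t/2)!)$. Together with (3), this gives
$$|\mathbb E\cos\theta Z-\mathbb E\cos\theta Z'|\le2(e\theta^2/t)^{t/2}+o(1)\le2\cdot8^{-p^2}+o(1).$$
Given $u$, the expectation of $\cos\theta Z'$ is $\prod_i\cos(\theta u_i/\sqrt m)$. As $|\cos z-e^{-z^2/2}|\le z^4/6$, this product differs from $e^{-\theta^2V/2}$ by at most $\theta^4/(6m)\le16^{-p}/6$. So, if $g$ is an independent standard normal variable and $\nu$ is large,
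$$|\mathbb E\cos\theta Z-\mathbb E\cos(\theta\sqrt V g)|\le16^{-p}.$$
By the binomial theorem, $\psi$ is a linear combination of the functions $\cos\theta z$ with $|\theta|\le p/4$, and the absolute values of the coefficients sum to 1. From (2) we obtain
$$\mathbb E\,\psi(\sqrt Vg)\le4\cdot16^{-p}. \tag{4}$$

*Step 4: the Gaussian tail.* Since $\mathbb E[V]\ge\beta$ and $V\le1$, we have $\Pr(V\ge\beta/2)\ge\beta/2$. Given such a value of $V$, the event $5\le\sqrt Vg\le6$ has probability at least $\varphi(6/\sqrt V)\ge e^{-36/\beta}/3$. On this event, $\psi(\sqrt Vg)\ge4^{-p}$. Using (4) and $\beta\ge e^{-1/\beta}$, we get
$$e^{-37/\beta}\le\beta e^{-36/\beta}\le24\cdot4^{-p}\le e^{-p}.$$
Thus $\beta\le37/p$. □

Lemmas 3 and 4 give a ratio of at least $p/600$, with $K=\lfloor\sqrt\nu\rfloor$ arbitrarily large. The number of variables is $n=r(m\nu+\nu^{t+1})$, so $K\ge n^{1/(2t+4)}$ for large $\nu$. This completes the proof of Theorem 1.

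## 5 Programs with Linear Constraints

In the unconstrained case, nothing is lost over a single level. Indeed, two distinct sets of $d+1$ variables share at most $d$ variables, and so $\mathcal C^d_{d+1}=\mathcal R^d_{d+1}$. With linear constraints, the whole benefit of a single level can be lost.

**Theorem 2** *There is a constant $\delta>0$ such that, for arbitrarily large $n$, there is a 0-1 linear maximisation problem with $n$ variables, $O(n)$ constraints of bounded support, and the following properties.*

*(i) The optimum and the level-2 RLT bound are both 0.*

*(ii) The continuous relaxation has value 1. The bound is still 1 for the level-1 relaxation, augmented with every inequality in its variables that is valid for the 0-1 solutions of some set of at most $\delta n$ constraints.*

The inequalities in (ii) include the cuts of [7] with $d=2$ and $d'\le\delta n$, strengthened or not. They also include all inequalities valid for the Boolean quadric polytope, however dense, and hence imply semidefiniteness.

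### 5.1 The instances

We use the following standard property of random regular graphs (see [10], Section 4.6).

**Lemma 5** *For every $\Delta\ge3$ and $\eta>0$, there is a $\gamma>0$ with the following property. For all large even $N$, there is a $\Delta$-regular graph on $N$ vertices in which every set $U$ of at most $\gamma N$ vertices spans at most $(1+\eta)|U|$ edges.*

Take such a graph with $\Delta=408$ and $\eta=1/\Delta$. For each edge, fix signs $a_{vw}=-a_{wv}$. For $j\in[15]$, introduce a variable $z_j\in\{0,1\}$, and a variable $x^j_v\in\{\pm1\}$ for each vertex $v$. We maximise $\sum_jz_j$, subject to $\sum_jz_j\le1$ and
$$s\sum_{w\sim v}a_{vw}x^j_w\ \ge\ 1-409\Big(1-z_j+\frac{1-sx^j_v}2\Big) \tag{5}$$
for all $j$, all $v$ and $s=\pm1$. Constraint (5) is vacuous unless $z_j=1$ and $x^j_v=s$. In particular, $z=0$ is feasible.

Multiply (5) by the bound factor $z_j(1+sx^j_v)/2$, and sum over $s$. The result is
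$$z_j\Big(x^j_v\sum_{w\sim v}a_{vw}x^j_w-1\Big)\ge0.$$
When we sum over $v$, the cubic terms cancel, leaving $-Nz_j\ge0$. This proves (i).

### 5.2 Satisfying a few constraints

In the next two lemmas, $\|\cdot\|$ denotes the spectral norm.

**Lemma 6** *Let $S$ be a set of at most $\gamma N/409$ vertices. There is a random vector $x\in\{\pm1\}^N$, with mean zero and covariance matrix of norm at most 8, such that $x_v\sum_{w\sim v}a_{vw}x_w\ge1$ for all $v\in S$.*

**Proof.** Let $S'\subseteq S$ be non-empty, and let $U$ be the union of the closed neighbourhoods of its vertices. At least $(\Delta-2)|S'|$ edges meet $S'$, and all of them lie in $U$. Hence $|U|\ge(\Delta-3)|S'|$. The number of vertices lying in exactly one of the neighbourhoods is at least
$$2|U|-(\Delta+1)|S'|\ge(\Delta-7)|S'|.$$
So some $v\in S'$ has $\Delta-8=400$ neighbours lying in none of the other neighbourhoods. By removing such vertices in turn, we can order $S$ so that each $v$ has a set $F_v$ of 400 neighbours outside the closed neighbourhoods of its predecessors.

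Give independent uniform signs to the vertices in no set $F_v$. Then process $S$ in order. When $v$ is reached, $x_v$ has already been defined. Choose a uniformly random $\zeta\in\{\pm1\}^{F_v}$ with sum 10, and set $x_w=a_{vw}x_v\zeta_w$ for $w\in F_v$. Since $v$ has only eight other neighbours, the required inequality holds. Negating the initial signs negates $x$, so $x$ has mean zero.

Write $x=Ax+h$, where $A_{wv}=a_{vw}/40$ for $w\in F_v$, and all other entries of $A$ are zero. The columns of $A$ have disjoint supports, so $\|A\|\le\sqrt{400}/40=1/2$. For $w\in F_v$, we have $h_w=a_{vw}x_v(\zeta_w-1/40)$, which has mean zero given the earlier choices. The covariance matrix of $h$ is therefore block diagonal, and each block has norm at most $400/399\le2$. Since $\|(I-A)^{-1}\|\le2$, the result follows. □

The next lemma lets us conceal these correlations. Its proof inverts the arcsine law, as in Krivine [12].

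**Lemma 7** *Let $B$ be symmetric, with zero diagonal and $\|B\|\le1/2$. Then some random vector of signs has mean zero and covariance matrix $I+B$.*

**Proof.** Let $B'_{vw}=\sin(\pi B_{vw}/2)$. The spectral norm is submultiplicative under entrywise products, so $\|B'\|\le\sinh(\pi/4)<1$. Take the signs of a centred Gaussian vector with covariance matrix $I+B'$. Their correlations are $(2/\pi)\arcsin B'_{vw}=B_{vw}$. □

We can now prove (ii). Suppose that exactly one $z_j$, chosen uniformly, equals 1, and that all the $x^j_v$ are independent uniform signs. Let $y$ be the vector of first and second moments of this distribution. Its objective value is 1. It suffices to show that, for any set of at most $\gamma N/409$ constraints, some distribution on their solutions has the same moments.

For each $j$, apply Lemma 6 to the vertices whose constraints with index $j$ have been selected. Call the resulting distribution $\mu_j$, and its covariance matrix $I+B_j$. Then $\|B_j\|\le7$. By Lemma 7, there is a distribution $\mu_j'$ with mean zero and covariance matrix $I-B_j/14$.

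Choose $z$ as before. Given $z$, draw the vectors $x^j$ independently, from $\mu_j$ if $z_j=1$ and from $\mu'_j$ otherwise. The selected constraints hold. Each $x^j$ has conditional mean zero, so it is uncorrelated with $z$ and with the other vectors. Its covariance matrix is
$$\tfrac1{15}(I+B_j)+\tfrac{14}{15}(I-B_j/14)=I.$$
The moments are therefore given by $y$, and Theorem 2 is proved.

## 6 Programs of Higher Degree

We return to the unconstrained case.

**Theorem 3** *For each $d\ge3$, there are constants $c_d,\delta_d>0$ such that, for all $K\ge k\ge d$,*
$$c_d\,k^{\lfloor d/2\rfloor}\ \le\ \rho_d(k,K)\ \le\ k^d.$$
*The lower bound is attained for arbitrarily large $n$ with $K\ge\delta_dn/k$.*

The upper bound follows from Lemma 1. In the rest of this section, all constants depend on $d$ only.

### 6.1 An infeasible system that low moments cannot detect

Take a graph from Lemma 5 with $\Delta=5$ and $\eta=1$, and fix signs $a_{vw}=-a_{wv}$. Consider edge variables $h_{vw}=h_{wv}\in\{\pm1\}$, subject to
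$$\sum_{w\sim v}a_{vw}h_{vw}\ge1 \tag{6}$$
for every vertex $v$. The left-hand sides sum to zero, so the system is infeasible.

On the other hand, (6) can be satisfied on any set $S$ of at most $\gamma N$ vertices. Indeed, each $S'\subseteq S$ meets at least $3|S'|$ edges. By Hall's theorem, we can allot three edges to each vertex of $S$, using no edge twice, and set them in its favour.

We encode (6) so that no $d$ variables reveal which solution was used. The device is borrowed from zero-knowledge proofs based on secure multiparty computation [11].

Represent each $h_{vw}$ as the product of $d+1$ signs, called its *shares*, which we also regard as bits in $\mathbb F_2$. At each vertex $v$, create one *party* for each way of choosing a share from each of the five incident edges. The indicator that (6) fails at $v$ is a polynomial over $\mathbb F_2$ in the shares. Each of its monomials contains at most one share of each edge. It can therefore be written as $\sum_\pi\phi_\pi$, where $\phi_\pi$ depends only on the five shares of party $\pi$.

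For each pair of parties at $v$, introduce a *message* bit $m_{\pi\pi'}=m_{\pi'\pi}$, and require
$$\sum_{\pi'\ne\pi}m_{\pi\pi'}=\phi_\pi\qquad\text{for every party }\pi\text{ at }v. \tag{7}$$
Since the complete graph on the parties is connected, (7) is solvable over $\mathbb F_2$ precisely when $\sum_\pi\phi_\pi=0$, that is, when (6) holds.

The *view* of a party consists of its shares and its messages. For each party, introduce an indicator variable for each view that satisfies its equation in (7). Require these indicators to sum to 1. Also require each bit of the view to equal the sum of the indicators of the views in which that bit is 1.

Let $X_v$ be the set of shares, messages and indicators at $v$. Its cardinality is a constant $k_0$. We write all these variables as signs, and add a variable $x_0$ that stands for the constant 1. The requirements at $v$ then become homogeneous linear equations $L(x)=0$, for $L$ in a set $\mathcal L_v$. The number of equations and their integer coefficients are bounded, and every solution in signs with $x_0=1$ satisfies (6).

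**Lemma 8** *For large $N$ and $K=\lfloor\gamma N\rfloor$, there is a point $y\in\mathcal C^d_K$ that is realised on each set $X_v\cup\{x_0\}$ by a distribution on the solutions of the equations at $v$, with $x_0=1$.*

**Proof.** Each variable other than $x_0$ is a function of the view of some party. Fix one such party as its *owner*. Given at most $K$ variables, let $S$ be the set of vertices at which their owners lie. Choose $h$ to satisfy (6) on $S$, and choose the shares uniformly subject to having the right products. Then, independently at each $v\in S$, choose a uniformly random solution of (7). This determines the indicators.

We claim that the joint distribution of any $d$ or fewer views depends on neither $S$ nor $h$. These views contain at most $d$ shares of each edge, so their shares are independent and uniform.

Now condition on all shares, and let $A$ be the set of chosen parties at $v$. Take any assignment to the messages meeting $A$ that satisfies the equations of $A$. It extends to a solution of (7), because the other parties form a non-empty complete graph whose remaining right-hand sides sum to zero. An affine surjection preserves uniformity. So the messages meeting $A$ are uniform subject to the equations of $A$, and these involve only shares in the chosen views. This proves the claim.

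The moments of degree at most $d$ therefore define a single vector $y\in\mathcal C^d_K$. For the variables $X_v\cup\{x_0\}$, the set $S$ contains $v$, which gives the last assertion. □

### 6.2 Amplification

Let $q=\lfloor d/2\rfloor$. We may assume that $k>k_0$, and we put $r=\lfloor k/(k_0+1)\rfloor$. Replace each variable, including $x_0$, with $r$ copies. Giving all copies of a variable the same value turns the point of Lemma 8 into a point $y'\in\mathcal C^d_K$, with $n=O(kN)$. Theorem 3 now follows from the next lemma.

**Lemma 9** *If $0<\lambda\le1$ and $\lambda y'\in\mathcal R^d_k$, then $\lambda=O(r^{-q})$.*

**Proof.** Fix a consistent family that realises $\lambda y'$. For each $v$, it gives a joint distribution of the averages $u_0$ and $u_i$, $i\in X_v$, of the copies. Define
$$Q_v(u)=\begin{cases}\displaystyle\sum_{i\in X_v}\big(u_0^2+u_i^2-2u_0u_i^2\big)+\sum_{L\in\mathcal L_v}L(u)^2&\text{if }d=3,\\[3ex] \displaystyle u_0^{2q-4}\sum_{i\in X_v}(u_i^2-u_0^2)^2+u_0^{2q-2}\sum_{L\in\mathcal L_v}L(u)^2&\text{if }d\ge4.\end{cases}$$
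This polynomial has degree at most $d$, and is non-negative when all averages lie in $[-1,1]$. For $d=3$, this follows from
$$u_0^2+u_i^2-2u_0u_i^2=(u_0-u_i^2)^2+u_i^2(1-u_i^2). \tag{8}$$

The expectation of a polynomial of degree at most $d$ is $\lambda$ times its linearised value at $y'$, plus $1-\lambda$ times its expectation under independent uniform signs. The value of $Q_v$ at $y'$ is zero, by Lemma 8. Under uniform signs, a monomial of degree $s\le d$ in the averages has expectation $O(r^{-s/2})$. Every monomial of $Q_v$ has degree at least $2q$, and $u_0^{2q}$ has value 1 at $y'$. Hence
$$\mathbb E\,Q_v(u)=O(r^{-q}),\qquad\mathbb E[u_0^{2q}]\ge\lambda. \tag{9}$$

Round $u$ by setting $\hat x_0=1$ and $\hat x_i=\operatorname{sign}(u_0u_i)$, with $\operatorname{sign}(0)=1$. We claim that there is a constant $C$ such that
$$u_0^{2q}\le C\,Q_v(u)\quad\text{whenever }L(\hat x)\ne0\text{ for some }L\in\mathcal L_v. \tag{10}$$
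Note that $|L(\hat x)|\ge1$ in this case, by integrality.

Suppose first that $d\ge4$. The claim is trivial if $u_0=0$, and otherwise we may scale $u$ so that $u_0=1$, by homogeneity. Then $|u_i-\hat x_i|\le|u_i^2-1|\le\sqrt{Q_v}$ and $|L(u)|\le\sqrt{Q_v}$. So $1\le|L(\hat x)|=O(\sqrt{Q_v})$.

Now suppose that $d=3$. If $u_0\le1/2$, then $Q_v\ge u_0^2$, and if $Q_v>1/16$ the claim is immediate. In the remaining case, (8) gives $u_i^2\ge1/4$, and then $1-u_i^2\le4Q_v$. So every coordinate of $u$ is within $2\sqrt{Q_v}$ of $\hat x$, and again $1\le|L(\hat x)|=O(\sqrt{Q_v})$. This proves (10).

For each edge, let $H_{vw}$ be $u_0^{2q}$ times the product of its rounded shares. If $\hat x$ solves the equations at $v$, these products satisfy (6). If it does not, the left-hand side of (6) is at least $-5$, and (10) applies. In both cases,
$$\sum_{w\sim v}a_{vw}H_{vw}\ \ge\ u_0^{2q}-6C\,Q_v(u).$$
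The quantity $H_{vw}$ depends only on variables common to $v$ and $w$. By consistency, it has the same expectation at both vertices. So, when we take expectations and average over $v$, the left-hand side vanishes. By (9), $\lambda=O(r^{-q})$. □

## 7 Concluding Remarks

For unconstrained quadratic programs, sparse cuts can stand in for the RLT variables of degree up to $k$ at a price of $\Theta(\log k)$. Drawing the cuts from a much higher level does not reduce this price. For higher degrees the price is polynomial in $k$, and with linear constraints it is unbounded. These are worst-case results, with large constants, and they do not conflict with the good computational results in [7]. They also concern cuts derived in a single round, rather than by repeatedly multiplying and weakening earlier cuts.

Three questions remain open. The first is the true exponent in Theorem 3. The second is whether the lower bound in Theorem 1 holds for cuts on a constant fraction of the variables. The third is whether some guarantee survives when there is only one linear constraint, as in the quadratic knapsack problem.
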